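\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{times}
\usepackage{algorithm,algorithmic}

\def\e{{\bf e}}\def\g{{\bf g}}\def\p{{\bf p}}\def\q{{\bf q}}
\def\u{{\bf u}}\def\v{{\bf v}}\def\w{{\bf w}}\def\x{{\bf x}}
\def\y{{\bf y}}\def\z{{\bf z}}\def\0{{\bf 0}}
\def\G{{\bf G}}\def\I{{\bf I}}\def\P{{\bf P}}\def\Q{{\bf Q}}
\def\R{{\bf R}}\def\S{{\bf S}}\def\W{{\bf W}}
\def\bnu{{\bm\nu}}\def\bD{{\bm\Delta}}
\def\EB{{\mathbb E}}\def\RB{{\mathbb R}}\def\TM{{\mathcal T}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\begin{document}
\title{Torn Reads Slow Down Momentum:\\ Tight Rates for Consistent and Inconsistent Reading}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zhao and Li analyzed their asynchronous method AsySVRG under two schemes. In consistent reading, a thread sees one past iterate. In inconsistent reading, it sees a coordinate-wise mixture of two consecutive iterates. We ask whether the two schemes still allow the same rate once momentum is used, and show that they do not. Let $\kappa$ be the condition number, and let each read be at most $\tau$ updates old and mix at most $s+1$ consecutive iterates. For time-invariant linear gradient methods with arbitrary memory, the optimal number of updates per constant-factor decrease of the error is $\Theta(\tau\sqrt\kappa+(\tau s^2\kappa^2)^{1/3})$. Already at delay one, removing the read lock therefore changes $\sqrt\kappa$ into $\kappa^{2/3}$. The lower bound also covers time-varying linear methods that give all gradients comparable total weight. The upper bound is attained by an accelerated form of AsySVRG, which minimizes a sum of $n$ functions with $O((n+\sqrt{n\kappa}+\tau\sqrt\kappa+(\tau s^2\kappa^2)^{1/3})\log\frac1\epsilon)$ component gradients and discards none of them.
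\end{abstract}

\section{Introduction}
Consider the finite-sum problem
\begin{align}\label{problem}
\min_{\w\in\RB^d}~f(\w)=\frac1n\sum_{i=1}^n f_i(\w),
\end{align}
where the losses $f_i$ are smooth and convex and $f$ is strongly convex, with condition number $\kappa$. On one thread, SVRG~\cite{svrg} reaches accuracy $\epsilon$ with $O((n+\kappa)\log\frac1\epsilon)$ component gradients. Momentum lowers $\kappa$ to $\sqrt{n\kappa}$~\cite{katyusha}, which is essentially optimal~\cite{ws}.

On a multicore machine, threads compute gradients from a shared vector that other threads keep changing~\cite{hogwild}. Zhao and Li~\cite{zl} studied two ways of running SVRG there. With \emph{consistent reading}, reads and writes are both locked, and a read returns an iterate that is at most $\tau$ updates old. With \emph{inconsistent reading}, only writes are locked. They observed that if reading is faster than writing, then a read overlaps at most one write, so it has the form
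\begin{align}\label{two}
\hat\u=\P\u_{a}+(\I-\P)\u_{a+1}
\end{align}
for a diagonal $0/1$ matrix $\P$. We call such a read \emph{torn}. They proved linear convergence for both schemes.

Model~(\ref{two}) separates two quantities that are usually merged into one delay parameter: the \emph{age} $\tau$ of a read, and its \emph{spread} $s$, the number of writes that it overlaps. Consistent reading has $s=0$, model~(\ref{two}) has $s=1$, and unrestricted reading has $s=\tau$. Without momentum, the known bound for dense problems is $O((n+\tau\kappa)\log\frac1\epsilon)$ whatever the spread~\cite{leblond}. Some analyses give weaker guarantees for inconsistent reads~\cite{avron}, but we know of no proof that such reads change the attainable dependence on $\kappa$. Does the spread matter?

Earlier work on asynchronous momentum does not settle this. Arjevani et al.~\cite{ass} proved a lower bound of order $\tau\sqrt\kappa$ for delayed gradients, and matched it by idling between steps. Fang et al.~\cite{fang} let each thread extrapolate according to its actual delay and obtained $n+\tau\sqrt{n\kappa}$ (we omit the factor $\log\frac1\epsilon$). Their analysis needs consistent reading. Zhou et al.~\cite{zhou} allow inconsistent reading and obtain $n+\sqrt{n\tau\kappa}$ for dense problems, but they add momentum only at barriers between epochs, where it cannot be torn. Hannah et al.~\cite{a2bcd} accelerate asynchronous coordinate descent when the delay is small enough. G\"urb\"uzbalaban et al.~\cite{dream} study acceleration under a fixed delay with separate momentum and look-ahead parameters. Their Theorem~3.12 shows that on quadratics with delay one, Nesterov's choice of equal parameters has rate no better than $1-O(\kappa^{-2/3})$. That exponent coincides with ours but has a different cause: it concerns one tuning under consistent reads, and a longer look-ahead removes it. Finally, momentum is known to amplify external gradient errors~\cite{dgn}. The error of a torn read is produced by the method's own motion, and it vanishes at the solution.

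In this paper we determine the effect of the spread. The contributions are as follows:
\begin{itemize}
\item We give an accelerated form of AsySVRG with complexity $n+\sqrt{n\kappa}+\tau\sqrt\kappa+(\tau s^2\kappa^2)^{1/3}$. It applies every gradient by one fixed rule and never needs to know the age of an individual read.
\item We prove that the last two terms are necessary for every time-invariant linear method, however much memory it has, and for every linear method that gives all gradients comparable total weight. For $\tau=1$, the optimal exponent of $\kappa$ in these classes is $1/2$ with a read lock and $2/3$ without it.
\item We find what the fast-reader assumption of~\cite{zl} is worth. For $n=\kappa$, these methods can keep the serial complexity up to delay $\Theta(n^{1/2})$ under~(\ref{two}), but only up to delay $\Theta(n^{1/3})$ under unrestricted reading.
\end{itemize}

\section{Preliminary}
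We write $\|\cdot\|$ for the Euclidean norm and its operator norm, $\w_*$ for the minimizer of $f$, and $(t)_+=\max\{t,0\}$.

\begin{assumption}\label{smooth}
Each $f_i$ is convex and has an $L$-Lipschitz gradient.
\end{assumption}

\begin{assumption}\label{strong}
The function $f$ is $\mu$-strongly convex. We put $\kappa=L/\mu$.
\end{assumption}

A write lock orders the updates. Let $\u_m$ be the shared vector after $m$ updates, and let $\hat\u_m$ be the read used by update $m=0,1,\ldots$. Fix integers $\tau\geq1$ and $0\leq s\leq\tau$.

\begin{assumption}\label{read}
For every $m$ there is an integer $a(m)$ with $(m-\tau)_+\leq a(m)\leq m$ such that
\begin{align}\label{eq:read}
\hat\u_m=\sum_{k=a(m)}^{\min\{a(m)+s,\,m\}}\P_{m,k}\u_k,
\end{align}
where the $\P_{m,k}$ are diagonal $0/1$ matrices with sum $\I$. These matrices are arbitrary but fixed before the run. We call them a $(\tau,s)$-schedule.
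\end{assumption}

Random schedules that are independent of the sampled indices are covered by conditioning. Update $m$ draws $i_m$ uniformly from $\{1,\ldots,n\}$, independently of the earlier draws, and uses the SVRG direction
\begin{align}\label{def:v}
\v_m=\nabla f_{i_m}(\hat\u_m)-\nabla f_{i_m}(\w_m)+\nabla f(\w_m),
\end{align}
where $\w_m$ is a snapshot. If all $f_i$ are equal, then $\v_m=\nabla f(\hat\u_m)$ for any snapshot.

\begin{definition}\label{def:method}
A \emph{linear method} has the form $\u_m=\u_0-\sum_{j<m}H_{m,j}\v_j$, where the real numbers $H_{m,j}$ may depend on $n,L,\mu,\tau,s$. It is \emph{stationary} if $H_{m,j}$ depends on $m$ and $j$ only through $m-j$. It is \emph{$\Lambda$-balanced} if the $H_{m,j}$ are bounded and, for some $\omega>0$, every total weight $\lim_{m\to\infty}H_{m,j}$ exists and lies in $[\omega,\Lambda\omega]$.
\end{definition}

Stationary methods are a standard class~\cite{lrp,scli}. They include the inner iteration of AsySVRG, the heavy-ball and Nesterov methods with constant parameters, and their variants with any number of momentum buffers. A method that sums the gradients in a buffer and takes one such momentum step per batch is $1$-balanced.

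\begin{definition}\label{def:time}
A method has \emph{time constant} $\TM>0$ if there is a finite $C$ such that
\begin{align}\label{eq:time}
\EB\|\u_m-\w_*\|^2\leq Ce^{-m/\TM}\|\u_0-\w_*\|^2
\end{align}
for all $m$, all dimensions $d$, all problems satisfying Assumptions~\ref{smooth} and~\ref{strong}, all $\u_0$, and all $(\tau,s)$-schedules. The factor $C$ may depend arbitrarily on the method and on $n,L,\mu,\tau,s$.
\end{definition}

\section{Algorithm}
The method keeps a position $\x$, its running average $\bar\x$, and a momentum $\q$. They are accessed only under the write lock. The vector $\u$ that threads read without a lock is a point $B$ steps ahead of $\x$. Set
\begin{gather}
T=60\big(n+\sqrt{n\kappa}+\tau\sqrt\kappa+(\tau s^2\kappa^2)^{1/3}\big),\label{def:T}\\
\gamma=\frac1T,\qquad \eta=\frac1{\mu T^2},\qquad B=2\tau+\frac{72\kappa s^2}{T},\qquad N=n+2B.\nonumber
\end{gather}
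Starting from $\x_0=\bar\x_0=\u_0$ and $\q_0=\0$, the recursion is
\begin{align}\label{update}
\begin{aligned}
\p_m&=\q_m-(\x_m-\bar\x_m)/N, &\qquad \u_m&=\x_m+B\p_m,\\
\x_{m+1}&=\x_m+\p_m-\eta\tau\v_m, & \bar\x_{m+1}&=\bar\x_m+(\x_m-\bar\x_m)/N,\\
\q_{m+1}&=(1-\gamma)\q_m-\eta\v_m.
\end{aligned}
\end{align}

\begin{algorithm}[htb]
\caption{AsySVRG with look-ahead momentum}\label{alg}
\begin{algorithmic}
\STATE Set $\x=\bar\x=\u=\w=\u_0$ and $\q=\0$, and compute $\nabla f(\w)$;
\STATE Every thread repeats:
\STATE \quad Read $\u$ without a lock, draw an index, and form $\v$ by~(\ref{def:v});
\STATE \quad Take the write lock and update $\x,\bar\x,\q,\u$ by~(\ref{update});
\STATE \quad After every $n$th update, set $\w=\bar\x$ and compute $\nabla f(\w)$ with all threads;
\STATE \quad Release the lock.
\end{algorithmic}
\end{algorithm}

Reads that are in progress when the snapshot changes are kept. All that we use about the snapshots is that $\w_m=\bar\x_{k(m)}$ for an index with $(m-n-\tau)_+\leq k(m)\leq m$, fixed together with the schedule.

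The recursion is linear and time-invariant, so the method is stationary. It is also $1$-balanced, with total weight $\eta(T+\tau)/2$ (see~(\ref{eq:z}) below). The pull towards $\bar\x$ is a smoothed form of the negative momentum of Katyusha~\cite{katyusha}. Looking ahead to offset a delay appears in~\cite{fang,dream}, and we claim no novelty for the case $n=1$, $s=0$. Here the look-ahead also damps the tears, and for this purpose it can be much longer than the delay: $B=\Theta(\kappa^{1/3})$ when $n=\tau=s=1$.

\section{Convergence Analysis}
Lemmas are proved where they are stated. The two theorems are proved in the appendix.

\subsection{Upper Bound}
After a translation, we may assume $\w_*=\0$ and $f(\w_*)=0$. Put $\delta=\eta LB\tau=2\kappa\tau^2/T^2+72\kappa^2\tau s^2/T^3$. Substituting~(\ref{def:T}) and using $s\leq\tau$ gives
\begin{align}\label{facts}
4\tau\leq2B\leq N\leq\frac T8,\qquad \delta\leq\frac1{1000},\qquad \eta LN\leq\frac1{16},\qquad \frac{Ls^2}{B}\leq\frac{\gamma}{72\eta}.
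\end{align}
Let $\EB_m$ denote expectation over $i_m$ given the earlier draws. Write $\g_m=\nabla f(\hat\u_m)=\EB_m\v_m$ and $\sigma_m^2=\EB_m\|\v_m-\g_m\|^2$. For $t\geq1$, let
\begin{align*}
\alpha_t=\frac1N\Big(1-\frac2N\Big)^{t-1},\qquad \chi_t=2\cdot1_{\{t\leq\tau\}}+3\tau\alpha_t.
\end{align*}
Then $\sum_t\alpha_t=\frac12$, $\chi_t\leq3$ and $\sum_t\chi_t\leq4\tau$.

The first lemma separates age from spread. Up to gradient terms, age only shortens the look-ahead. The momentum enters the remaining error only through the spread.

\begin{lemma}\label{lem:read}
We have $\hat\u_m=\x_m+b_m\p_m+\e_m$, where $b_m\in[B/2,B]$ is deterministic and
\begin{align*}
\EB\|\e_m\|^2\leq{}&3s^2\,\EB\Big(2\|\q_m\|^2+\sum_{j<m}\alpha_{m-j}\|\q_j\|^2\Big)\\
&+12\eta^2B^2\sum_{j<m}\chi_{m-j}\,\EB\big(\tau\|\g_j\|^2+\sigma_j^2\big).
\end{align*}
\end{lemma}
\begin{proof}
For a sequence $(\y_m)$, put $\tilde\y_m=\sum_{j<m}\alpha_{m-j}\y_j$. Equivalently, $\tilde\y_0=\0$ and $\tilde\y_{m+1}=(1-\frac2N)\tilde\y_m+\frac1N\y_m$. By~(\ref{update}), the sequence $(\x_m-\bar\x_m)/N$ satisfies this recursion with $\y_m=\q_m-\eta\tau\v_m$. Hence
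\begin{align}\label{eq:p}
\p_m=\q_m-\tilde\q_m+\eta\tau\tilde\v_m.
\end{align}
Since $\q_0=\0$, we also have $\tilde\q_{m+1}=(1-\gamma)\tilde\q_m-\eta\tilde\v_m$. It follows that
\begin{align*}
\p_{m+1}=(1-\gamma)\p_m-\eta\v'_m,\qquad
\v'_m=\Big(1-\frac\tau N\Big)\v_m-\Big(1-\frac{2\tau}N+\gamma\tau\Big)\tilde\v_m,
\end{align*}
and both coefficients in parentheses lie in $[0,1]$. Consequently $\u_{l+1}-\u_l=(1-\gamma B)\p_l-\eta\tau\v_l-\eta B\v'_l$.

In the rest of the proof, $l$ ranges over $(m-\tau)_+\leq l<m$. Let $c_t=(1-\gamma B)(1-\gamma)^{-t}$. For $t\leq\tau$ we have $c_t\in[0,1]$, because $(1-\gamma)^t\geq1-\gamma\tau\geq1-\gamma B>0$. Solving the recursion for $\p$ backwards from time $m$ gives
\begin{align*}
\u_{l+1}-\u_l=c_{m-l}\p_m+\eta\sum_{j=l}^{m-1}c_{j+1-l}\v'_j-\eta\tau\v_l-\eta B\v'_l.
\end{align*}
By~(\ref{eq:read}), $\hat\u_m=\u_m-\sum_l\Q_l(\u_{l+1}-\u_l)$ with $\Q_l=\sum_{k\leq l}\P_{m,k}$. At most $s$ of the $\Q_l$ differ from both $\0$ and $\I$. Define
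\begin{align*}
b_m=B-\sum_{l:\,\Q_l=\I}c_{m-l}\in[B-\tau,B],\qquad \R=\sum_{l:\,\Q_l\neq\I}c_{m-l}\Q_l,\qquad\|\R\|\leq s.
\end{align*}
Then
\begin{align*}
\e_m=-\R\p_m+\sum_l\big(\eta\tau\Q_l\v_l+\W_l\v'_l\big),\qquad \W_j=\eta B\Q_j-\eta\sum_{l\leq j}c_{j+1-l}\Q_l.
\end{align*}
Each $\W_j$ is diagonal with entries in $[-\eta\tau,\eta B]$, so $\|\W_j\|\leq\eta B$. Inserting~(\ref{eq:p}) and the definition of $\v'_l$, we obtain
\begin{align*}
\e_m=-\R(\q_m-\tilde\q_m)+\sum_{j<m}\G_j\g_j+\sum_{j<m}\G_j(\v_j-\g_j)
\end{align*}
with deterministic matrices $\G_j$. Since $(1-\frac2N)^\tau\geq\frac12$, we have $\alpha_{l-j}\leq2\alpha_{m-j}$ for $l>j$. Therefore
\begin{align*}
\|\G_j\|\leq s\eta\tau\alpha_{m-j}+\eta(\tau+B)1_{\{m-j\leq\tau\}}+2\eta B\tau\alpha_{m-j}\leq\eta B\chi_{m-j}.
\end{align*}
By the Cauchy--Schwarz inequality, the first part of $\e_m$ has squared norm at most $s^2(2\|\q_m\|^2+\sum_j\alpha_{m-j}\|\q_j\|^2)$, and the second at most $4\tau\eta^2B^2\sum_j\chi_{m-j}\|\g_j\|^2$. The third is a sum of martingale differences, so its mean square is at most $3\eta^2B^2\sum_j\chi_{m-j}\EB\sigma_j^2$. Add these bounds and multiply by three.
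\end{proof}

Let $\ell_m(\y)=f(\hat\u_m)+\g_m^\top(\y-\hat\u_m)$, so that $\ell_m\leq f$. Let $\bar f_0=f(\x_0)$ and $\bar f_{m+1}=\bar f_m+(f(\x_m)-\bar f_m)/N$. Convexity gives $\bar f_m\geq f(\bar\x_m)$. Hence both of the following gaps are nonnegative:
\begin{align*}
D_m=f(\x_m)-\ell_m(\x_m),\qquad \bar D_m=\bar f_m-\ell_m(\bar\x_m).
\end{align*}

\begin{lemma}\label{lem:var}
$\sigma_m^2\leq8L\bar D_m$.
\end{lemma}
\begin{proof}
As in~\cite{katyusha}, Assumption~\ref{smooth} gives
\begin{align*}
\sigma_m^2\leq\frac1n\sum_i\|\nabla f_i(\w_m)-\nabla f_i(\hat\u_m)\|^2\leq2L\big(f(\w_m)-\ell_m(\w_m)\big).
\end{align*}
Fix $m$ and put $A_k=\bar f_k-\ell_m(\bar\x_k)\geq0$. Since $\ell_m$ is affine and $\ell_m\leq f$, we have $A_{k+1}\geq(1-\frac1N)A_k$. Also $m-k(m)\leq N$ and $(1-\frac1N)^N\geq\frac14$. Thus $f(\w_m)-\ell_m(\w_m)\leq A_{k(m)}\leq4A_m=4\bar D_m$.
\end{proof}

Put $\z_m=\x_m+\bar\x_m+T\q_m$. By~(\ref{update}),
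\begin{align}\label{eq:z}
\z_{m+1}=\z_m-\eta(T+\tau)\v_m.
\end{align}
Our potential is
\begin{align*}
\Phi_m=2f(\x_m)+2\bar f_m+\Psi_m,\qquad
\Psi_m=\frac{\|\z_m\|^2}{2\eta T(T+\tau)}+\frac{\|\q_m\|^2}{2\eta(1-\gamma)}.
\end{align*}
The next lemma shows that the look-ahead divides the cost of the read error by $B$.

\begin{lemma}\label{lem:step}
For every $m$,
\begin{align*}
\EB_m\Phi_{m+1}\leq\Big(1-\frac\gamma5\Big)\Phi_m+\frac{4L}B\|\e_m\|^2-\frac\gamma{2\eta}\|\q_m\|^2-\frac{2\eta}5\big(\tau\|\g_m\|^2+\sigma_m^2\big).
\end{align*}
\end{lemma}
\begin{proof}
We drop the subscript $m$. Let $\y=\x+b(\p-\eta\tau\g)=\hat\u-\e-b\eta\tau\g$. Smoothness gives
\begin{align*}
f(\y)\leq\ell(\x)+b\,\g^\top\p-b\eta\tau\|\g\|^2+L\|\e\|^2+Lb^2\eta^2\tau^2\|\g\|^2.
\end{align*}
Since $b\geq1$, the point $\EB_m\x_{m+1}=(1-\frac1b)\x+\frac1b\y$ is a convex combination of $\x$ and $\y$. Moreover, $\EB_mf(\x_{m+1})\leq f(\EB_m\x_{m+1})+\frac L2\eta^2\tau^2\sigma^2$. Using $B/2\leq b\leq B$, we get
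\begin{align}\label{eq:f}
\EB_mf(\x_{m+1})\leq f(\x)+\g^\top\p-\frac DB-(1-\delta)\eta\tau\|\g\|^2+\frac{2L}B\|\e\|^2+\frac{\delta\eta}4\sigma^2.
\end{align}
Next, expand the two squares in $\Psi_{m+1}$. Since $\frac{1+\gamma\tau}2+\frac1{2(1-\gamma)}\leq\frac32$,
\begin{align}\label{eq:Psi}
\EB_m\Psi_{m+1}\leq\Psi-\g^\top(\gamma\x+\gamma\bar\x+2\q)-\frac\gamma\eta\|\q\|^2+\frac{3\eta}2\big(\|\g\|^2+\sigma^2\big).
\end{align}
From $\ell(\0)\leq0$ we have $\g^\top\x\geq f(\x)-D$ and $\g^\top\bar\x\geq\bar f-\bar D$. Furthermore,
\begin{align*}
\g^\top\q=\g^\top\p+\frac{\ell(\x)-\ell(\bar\x)}N=\g^\top\p+\bar f_{m+1}-\bar f+\frac{\bar D-D}N.
\end{align*}
Insert these three relations into~(\ref{eq:Psi}) and add twice~(\ref{eq:f}). The terms $\g^\top\p$ cancel, leaving
\begin{align*}
\EB_m\Phi_{m+1}-\Phi\leq{}&-\gamma\Big(f(\x)+\bar f+\frac{\|\q\|^2}\eta\Big)+\frac{4L}B\|\e\|^2\\
&+\Big(\gamma+\frac2N-\frac2B\Big)D+\Big(\gamma-\frac2N\Big)\bar D\\
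&-\eta\Big(2(1-\delta)\tau-\frac32\Big)\|\g\|^2+\frac{3+\delta}2\eta\sigma^2.
\end{align*}
By~(\ref{facts}), the coefficient of $D$ is negative. By~(\ref{facts}) and Lemma~\ref{lem:var}, the term with $\bar D$ is at most $-\bar D/N\leq-2\eta\sigma^2$. So the last two lines sum to at most $-\frac{2\eta}5(\tau\|\g\|^2+\sigma^2)$.

Finally, $\mu T^2=1/\eta$ and strong convexity give
\begin{align}\label{eq:Phi}
\Psi\leq\frac\mu2\|\z\|^2+\frac{\|\q\|^2}\eta\leq3f(\x)+3\bar f+\frac{5\|\q\|^2}{2\eta},
\quad\text{so}\quad
\Phi\leq5\Big(f(\x)+\bar f+\frac{\|\q\|^2}{2\eta}\Big).
\end{align}
This proves the lemma.
\end{proof}

\begin{theorem}\label{thm:upper}
Under Assumptions~\ref{smooth}--\ref{read}, with $T$ as in~(\ref{def:T}), Algorithm~\ref{alg} satisfies
\begin{align*}
\EB f(\x_m)-f(\w_*)&\leq5e^{-m/(5T)}\big(f(\u_0)-f(\w_*)\big),\\
\EB\|\u_m-\w_*\|^2&\leq20\kappa\,e^{-m/(5T)}\|\u_0-\w_*\|^2
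\end{align*}
for all $m$. The first $m$ updates use at most $n+3m$ component gradients.
\end{theorem}

\subsection{Lower Bound}
Fix a linear method that has time constant $\TM$ and is either stationary or $\Lambda$-balanced. In the stationary case put $\Lambda=1$. In all our instances the $f_i$ are equal, so the run is deterministic and $\v_m=\nabla f(\hat\u_m)$.

The idea for $\tau=s=1$ is as follows. A tear can turn a step of length $2\varepsilon$ into a read error of length $\varepsilon$ in a direction that the method has never visited. We place a one-sided wall of curvature $L$ there, which gives the method a push $L\varepsilon$. On the other side the curvature is only $\mu$, so cancelling the push takes an excursion of total area $\kappa\varepsilon$. Completing it within about $\TM$ updates takes steps whose squared lengths sum to about $\kappa^2\varepsilon^2/\TM^3$. These steps are torn in turn, and the process dies out only if $\TM^3\gtrsim\kappa^2$.

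The first lemma says that a push must be cancelled. For stationary methods, it expresses the fact, familiar from the control view of optimization~\cite{lrp}, that a convergent method contains an integrator.

\begin{lemma}\label{lem:cancel}
There are weights $\omega_j\in[1,\Lambda]$ with the following property. If $(g_j)$ and $(y_m)$ are absolutely summable real sequences with $y_m=-\sum_{j<m}H_{m,j}g_j$, then $\sum_j\omega_jg_j=0$.
\end{lemma}
\begin{proof}
For a balanced method, take $\omega_j=\lim_mH_{m,j}/\omega$, let $m\to\infty$, and use dominated convergence.

For a stationary method, take $\omega_j=1$. Let $H(z)=\sum_{t\geq1}H_{t,0}z^t$, $G(z)=\sum_jg_jz^j$ and $Y(z)=\sum_my_mz^m$ as formal power series, so that $Y=-HG$. Run the method on $\frac\mu2u^2$ from $u_0=1$ with reads $\hat u_m=u_m$. The generating series $U$ of its iterates satisfies $(1-z)U(1+\mu H)=1$, and its coefficients are absolutely summable by~(\ref{eq:time}). Hence $G=(1-z)U\cdot(G-\mu Y)$. Every series in this identity converges absolutely at $z=1$, so $G(1)=0$.
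\end{proof}

To \emph{split} coordinate $i$ means to replace the entry $y_i$ of every vector by the two entries $(\sqrt\theta\,y_i,\sqrt{1-\theta}\,y_i)$, for a fixed $\theta\in(0,1)$. This is a linear isometry. It preserves the form~(\ref{eq:read}) of a read if both new coordinates are read from the same iterate as the old one. The next proof is the standard rounding argument of discrepancy theory~\cite{bf}.

\begin{lemma}\label{lem:split}
Given vectors $\bD,\bnu_0,\ldots,\bnu_{k-1}$, one can split at most $k$ coordinates so that some diagonal matrix $\S$ with entries $\pm1$ satisfies $\bnu_j^\top\S\bD=0$ for all $j<k$.
\end{lemma}
\begin{proof}
The polytope $\{t\in[-1,1]^d:\sum_it_i\Delta_i\nu_{j,i}=0\text{ for all }j<k\}$ contains the origin. At a vertex $t$, at most $k$ coordinates have $|t_i|<1$. Split each of them with $\theta=(1+t_i)/2$, and give its two parts the signs $+1$ and $-1$. Give every other coordinate the sign $t_i$. Then $\bnu_j^\top\S\bD=\sum_it_i\Delta_i\nu_{j,i}=0$.
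\end{proof}

We now build the instance in response to the method, in the manner of a resisting oracle~\cite{ny}. Let $s\geq1$ and put
\begin{align*}
h=\min\Big\{s,\Big\lfloor\frac{\tau+1}2\Big\rfloor\Big\},\qquad r=\Big\lfloor\frac{\tau+1}{2h}\Big\rfloor,\qquad J=rh.
\end{align*}
Then $h\geq s/2$ and $\tau/4\leq J\leq(\tau+1)/2$. \emph{Block} $k$ consists of the updates $kJ\leq m<(k+1)J$. All of them will use the same read $\hat\u^{(k)}$. The \emph{increments} of block $k$ are the $r$ vectors $\bD_i=\u_{(i+1)h}-\u_{ih}$ with $kr\leq i<(k+1)r$.

For an integer $K\geq1$, the objective is a regularized squared hinge loss,
\begin{align}\label{hard}
f(\y)=\frac\mu2\|\y\|^2+\frac{L-\mu}2\sum_{k=1}^K(\bnu_k^\top\y)_+^2,
\end{align}
where $\bnu_0=\u_0,\bnu_1,\ldots,\bnu_K$ are pairwise orthogonal and each is a unit vector or zero. This function is $L$-smooth and $\mu$-strongly convex, and $\w_*=\0$. Let $V_k={\rm span}(\bnu_0,\ldots,\bnu_k)$. For $\y\in V_k$, the gradient $\nabla f(\y)$ lies in $V_k$ and does not depend on $\bnu_{k+1},\ldots,\bnu_K$. We may therefore choose these vectors one at a time.

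Start with $d=1$ and $\hat\u^{(0)}=\u_0=1$. Let $1\leq k\leq K$, and suppose that the reads of the blocks before $k$ have been chosen in $V_{k-1}$. They determine $\u_0,\ldots,\u_{kJ}\in V_{k-1}$. Take a longest increment $\bD_i$ of block $k-1$, and apply Lemma~\ref{lem:split} to it and to $\bnu_0,\ldots,\bnu_{k-1}$. The splitting is applied to all vectors constructed so far, and it maps the run so far to a valid run. Put $\varepsilon_k=\|\bD_i\|/2$ and $\bnu_k=\S\bD_i/\|\bD_i\|$, with $\bnu_k=\0$ if $\bD_i=\0$. Define
\begin{align}\label{hardread}
\hat\u^{(k)}=\frac{\I-\S}2\u_{ih}+\frac{\I+\S}2\u_{(i+1)h}=\frac{\u_{ih}+\u_{(i+1)h}}2+\varepsilon_k\bnu_k\in V_k.
\end{align}
For $k>K$, let $\hat\u^{(k)}=\u_{kJ}$. Every read has spread at most $h\leq s$ and age at most $2J-1\leq\tau$. The final dimension is at most $1+K(K+1)/2$.

Let $E_j=\sum_i\|\bD_i\|^2$ and $E_{k,j}=\sum_i(\bnu_k^\top\bD_i)^2$, where both sums run over the increments of block $j$.

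\begin{lemma}\label{lem:gain}
For every $\vartheta>1$ and $1\leq k\leq K$,
\begin{align*}
\sum_{t\geq0}\vartheta^tE_{k,k+t}\geq\Gamma E_{k-1},\qquad\text{where}\quad\Gamma=\frac{\kappa^2(1-1/\vartheta)^3}{8\Lambda^2r^2}.
\end{align*}
\end{lemma}
\begin{proof}
We have $\varepsilon_k^2\geq E_{k-1}/(4r)$, so we may assume $\varepsilon_k>0$. Put $y_m=\bnu_k^\top\u_m$, $\hat y_j=\bnu_k^\top\hat\u^{(j)}$ and $g_m=\bnu_k^\top\nabla f(\hat\u_m)$. By~(\ref{eq:time}), these sequences decay geometrically. Since $y_0=0$, Lemma~\ref{lem:cancel} applies to $(g_m)$ and $(y_m)$.

For $m$ in block $j$, orthogonality gives $g_m=\mu\hat y_j+(L-\mu)(\hat y_j)_+$. This is zero for $j<k$, equals $L\varepsilon_k$ for $j=k$, and is at least $-\mu|\hat y_j|$ for $j>k$. Thus
\begin{align}\label{area}
0=\sum_m\omega_mg_m\geq JL\varepsilon_k-J\Lambda\mu\sum_{j>k}|\hat y_j|.
\end{align}
Let $j>k$. The tear in block $j$, if there is one, is orthogonal to $\bnu_k$. So $\hat y_j$ is an average of values $y_{ih}$ with $i\geq(j-1)r$. Since $y_m\to0$,
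\begin{align*}
|\hat y_j|\leq\sum_{i\geq(j-1)r}|\bnu_k^\top\bD_i|\leq\sqrt r\sum_{l\geq j-1}\sqrt{E_{k,l}}.
\end{align*}
With~(\ref{area}), this gives $\kappa\varepsilon_k/\Lambda\leq\sqrt r\sum_{t\geq0}(t+1)\sqrt{E_{k,k+t}}$. Now use the Cauchy--Schwarz inequality and $\sum_{t\geq0}(t+1)^2\vartheta^{-t}\leq2(1-1/\vartheta)^{-3}$:
\begin{align*}
\frac{\kappa^2E_{k-1}}{4r\Lambda^2}\leq\frac{\kappa^2\varepsilon_k^2}{\Lambda^2}\leq\frac{2r}{(1-1/\vartheta)^3}\sum_{t\geq0}\vartheta^tE_{k,k+t}.
\end{align*}
Rearranging proves the claim.
\end{proof}

\begin{theorem}\label{thm:lower}
Let $\kappa\geq4$, $n\geq1$, $\tau\geq1$ and $0\leq s\leq\tau$. If a stationary method (with $\Lambda=1$) or a $\Lambda$-balanced method has time constant $\TM$, then
\begin{align*}
\TM\geq\max\Big\{\frac{(\tau+1)\sqrt\kappa}8,\ \frac1{26}\Big(\frac{\tau s^2\kappa^2}{\Lambda^2}\Big)^{1/3}\Big\}.
\end{align*}
\end{theorem}

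The first term is the known delay bound of~\cite{ass}, and the second is new. Taking $n=1$ in the two theorems gives the answer to our question.

\begin{corollary}\label{cor}
For exact gradients and $\kappa\geq4$, the optimal time constant of stationary methods is
\begin{align*}
\Theta\big(\tau\sqrt\kappa+(\tau s^2\kappa^2)^{1/3}\big).
\end{align*}
The same holds for $\Lambda$-balanced methods with any fixed $\Lambda\geq1$. In particular, the optimum is $\Theta(\tau\sqrt\kappa)$ under consistent reading, $\Theta(\tau\sqrt\kappa+\tau^{1/3}\kappa^{2/3})$ under model~(\ref{two}), and $\Theta(\tau\kappa^{2/3})$ under unrestricted reading.
\end{corollary}

\textbf{Remark}: Some restriction on the method is needed in Theorem~\ref{thm:lower}. One can hold each query point of Nesterov's method in memory for $\tau+1$ updates and discard all gradients except the last, whose read is then exact. This is the idling scheme of~\cite{ass}, and its time constant is $O(\tau\sqrt\kappa)$ for every $s$. Theorem~\ref{thm:lower} shows that buffering the gradients cannot replace discarding them. For $s=\tau$, a balanced method with time constant $O(\tau\sqrt\kappa)$ must have $\Lambda=\Omega(\kappa^{1/4})$. A barrier that lets all reads finish before each momentum step also avoids the bound, because it forbids the schedule~(\ref{hardread}).

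\section{Speedup}
By Corollary~\ref{cor}, tears cost only a constant factor exactly when $s=O(\tau\kappa^{-1/4})$. Fast readers are therefore as good as a read lock once $\tau\geq\kappa^{1/4}$, while unrestricted readers always lose a factor of order $\kappa^{1/6}$.

Table~\ref{tab} compares bounds for dense finite sums. Its last column gives the largest order of delay at which the bound stays $O(n)$ when $n=\kappa$. By Theorem~\ref{thm:lower}, the last three entries of that column cannot be improved by stationary or $O(1)$-balanced methods.

\begin{table}[htb]
\caption{Component gradients, up to constants and the factor $\log\frac1\epsilon$}\label{tab}
\centering
\begin{tabular}{|l|c|l|c|}
\hline
method & spread & complexity & delay at $n=\kappa$\\ \hline
Leblond et al.~\cite{leblond} & any & $n+\tau\kappa$ & $1$\\ \hline
Fang et al.~\cite{fang} & $0$ & $n+\tau\sqrt{n\kappa}$ & $1$\\ \hline
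Zhou et al.~\cite{zhou} & any & $n+\sqrt{n\tau\kappa}$ & $1$\\ \hline
Theorem~\ref{thm:upper} & $0$ & $n+\sqrt{n\kappa}+\tau\sqrt\kappa$ & $n^{1/2}$\\ \hline
Theorem~\ref{thm:upper} & $1$ & $n+\sqrt{n\kappa}+\tau\sqrt\kappa+\tau^{1/3}\kappa^{2/3}$ & $n^{1/2}$\\ \hline
Theorem~\ref{thm:upper} & $\tau$ & $n+\sqrt{n\kappa}+\tau\kappa^{2/3}$ & $n^{1/3}$\\ \hline
\end{tabular}
\end{table}

The settings differ in some respects. The methods in~\cite{leblond,zhou} use atomic coordinate writes in place of a write lock, and they exploit sparsity. Thanks to its barriers, the method of~\cite{zhou} has the smaller bound when $s\geq1$ and $\kappa$ is very large. Synchronous Katyusha with batches of size $\tau$ matches our row $s=0$~\cite{katyusha}, at the price of waiting after every batch. All of these are gradient counts. With a write lock, they translate into running time only when a gradient costs much more than a write.

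\section{Conclusion}
The two reading schemes of AsySVRG have different optimal rates once momentum is allowed. For stationary and balanced methods, reads of age $\tau$ and spread $s$ add a term of order $(\tau s^2\kappa^2)^{1/3}$, and a variance-reduced method with a long look-ahead attains it. The lower bound uses arbitrary sets of coordinates, as the model of~\cite{zl} permits. If all threads sweep the coordinates in one common order, only prefixes occur in~(\ref{two}). Theorem~\ref{thm:upper} still applies in that case, but we have not determined whether it is tight there.

\appendix
\section{Proofs of the Theorems}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Fix $M\geq1$, let $\rho=(1-\gamma/5)^{-1}$, and write $[X]=\sum_{m<M}\rho^{m+1}\EB X_m$ for a nonnegative sequence $(X_m)$. By~(\ref{facts}), we have $\rho^\tau\leq2$ and
\begin{align*}
\sum_{t\geq1}\alpha_t\rho^t=\frac{1/N}{2/N-\gamma/5}\leq1,\qquad\sum_{t\geq1}\chi_t\rho^t\leq7\tau.
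\end{align*}
Sum Lemma~\ref{lem:read} with the weights $\rho^{m+1}$ and exchange the order of summation:
\begin{align*}
[\|\e\|^2]\leq9s^2[\|\q\|^2]+84\eta^2B^2\tau\,[\tau\|\g\|^2+\sigma^2].
\end{align*}
Using~(\ref{facts}) again,
\begin{align*}
\frac{4L}B[\|\e\|^2]\leq\frac\gamma{2\eta}[\|\q\|^2]+336\,\delta\eta\,[\tau\|\g\|^2+\sigma^2],\qquad336\,\delta<\frac25.
\end{align*}
Now multiply Lemma~\ref{lem:step} by $\rho^{m+1}$, take expectations, and sum over $m<M$. The potentials telescope, and the other terms have a nonpositive sum. Hence $\EB\Phi_M\leq\rho^{-M}\Phi_0\leq10e^{-M/(5T)}f(\u_0)$, where the last step uses~(\ref{eq:Phi}).

The first claim follows from $2f(\x_M)\leq\Phi_M$. For the second, note that $\u_M=(1-\frac BN)\x_M+\frac BN\bar\x_M+B\q_M$ and $B\leq T$. Therefore
\begin{align*}
\|\u_M\|^2\leq2\|\x_M\|^2+2\|\bar\x_M\|^2+2T^2\|\q_M\|^2\leq\frac4\mu\Phi_M,
\end{align*}
and $f(\u_0)\leq\frac L2\|\u_0\|^2$ completes the bound. Each update uses two component gradients, and a snapshot uses $n$ of them at the start and after every $n$ updates.
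\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
For the first term, take $f(u)=\frac\lambda2u^2$ with $\lambda\in[\mu,L]$, $u_0=1$, and $\hat u_m=u_{(m-\tau)_+}$. By induction, $u_m$ is a polynomial in $\lambda$ with constant term $1$ and degree at most $k=\lceil m/(\tau+1)\rceil$. By the extremal property of Chebyshev polynomials,
\begin{align*}
\max_{\lambda\in[\mu,L]}|u_m|\geq\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^k\geq\exp\Big(-\frac{2k}{\sqrt\kappa-1}\Big).
\end{align*}
Letting $m\to\infty$ in~(\ref{eq:time}) gives $\TM\geq(\tau+1)(\sqrt\kappa-1)/4\geq(\tau+1)\sqrt\kappa/8$.

For the second term, let $s\geq1$. The bound just proved implies $1\leq J\leq2\TM$. Put
\begin{align*}
\vartheta=e^{J/(2\TM)},\qquad\zeta=1-\frac1\vartheta\geq\frac J{J+2\TM}\geq\frac J{4\TM}.
\end{align*}
Let $C\geq1$ be the factor in~(\ref{eq:time}). Build the instance~(\ref{hard})--(\ref{hardread}) with $K=1+\lfloor2\TM\ln(128C\TM^2)\rfloor$, so that $\vartheta^K>128C\TM^2$. Its dimension is polynomial in $\TM$ and $\log C$.

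Since $\|\u_0\|=1$, inequality~(\ref{eq:time}) gives $E_j\leq4Cr\vartheta^{-2j}$. Hence $Z=\sum_{j\geq0}\vartheta^jE_j$ is finite, and
\begin{align}\label{tail}
\sum_{j\geq K}\vartheta^jE_j\leq\frac{4Cr}\zeta\,\vartheta^{-K}.
\end{align}
The iterates travel from $\u_0$ to $\0$, so the Cauchy--Schwarz inequality gives
\begin{align}\label{total}
1\leq\Big(\sum_i\|\bD_i\|\Big)^2\leq r\Big(\sum_j\sqrt{E_j}\Big)^2\leq\frac{rZ}\zeta.
\end{align}
Suppose that the constant in Lemma~\ref{lem:gain} satisfies $\Gamma\geq2$. The $\bnu_k$ are orthogonal, so $E_j\geq\sum_{k=1}^KE_{k,j}$, and
\begin{align*}
Z\geq\sum_{k=1}^K\vartheta^k\sum_{t\geq0}\vartheta^tE_{k,k+t}\geq2\sum_{k=1}^K\vartheta^kE_{k-1}\geq2\sum_{j<K}\vartheta^jE_j.
\end{align*}
Thus the tail~(\ref{tail}) is at least $Z/2$. With~(\ref{total}) and $r\leq J$, this gives $\vartheta^K\leq8Cr^2/\zeta^2\leq128C\TM^2$, contrary to the choice of $K$. Therefore
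\begin{align*}
2>\Gamma=\frac{\kappa^2\zeta^3}{8\Lambda^2r^2}\geq\frac{\kappa^2Jh^2}{512\Lambda^2\TM^3}\geq\frac{\tau s^2\kappa^2}{8192\Lambda^2\TM^3}.
\end{align*}
Since $2\cdot8192<26^3$, the theorem follows.
\end{proof}

\end{document}
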